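# Choose a Depth: The Chebyshev Rate Is Optimal for Stable Galerkin Transformers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao's Galerkin Transformer can represent a Petrov–Galerkin projection in one softmax-free attention layer. The weights that do so contain inverse Gram matrices of the input, which the architecture replaces by diagonal normalizations. We determine what this replacement costs in high dimension.

We allow encoders of depth $L$ and any width, with arbitrary Lipschitz pointwise maps. An oracle may tune $o(d^2)$ parameters to each input, where $d$ is the number of trial functions. The encoders must be stable: their Lipschitz constants, biases, and the operator norms of their queries, keys and values are bounded independently of $d$. For large $d$, the best worst-case relative error lies between $\rho^{k+1}$ and $2\rho^k$, where $\rho=(1-c)/(1+c)$. Here $k=(3^L-1)/2$ for Galerkin projections with Gram condition number $c^{-2}$, and $k=\lfloor(3^L-1)/4\rfloor$ for Petrov–Galerkin projections given by tight frames with inf-sup constant $c$. The worst case ranges over all sequence lengths and over spanning systems that may be redundant. Neither the stability requirement nor the parameter limit can be dropped.

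## 1 Introduction

Many discretizations of partial differential equations (PDEs) end in a projection. One chooses a trial space and a test space, forms the inner products between them, and solves a linear system. An operator learner that builds its own spaces from the data meets a new linear system with every input.

Cao [2] observed that attention without softmax has the algebraic form of such a projection. He proved that one layer can reproduce it, independently of the sequence length [2, Theorems 4.3 and 4.4]. The weights in that proof contain the inverses of a Gram matrix and a Schur complement of the *current input*, whereas a trained network uses the same weights on all inputs. To bridge the gap, [2] proposes a layer normalization whose diagonal gains stand in for these inverses.

We ask how far this idea can be taken. For fixed weights and attention layers alone, the output is a polynomial of degree at most $3^L$, so classical approximation theory limits its accuracy. That argument fails as soon as the network contains a ReLU, a layer normalization, or a gain that depends on the input. We show that, for stable networks in high dimension, its conclusion survives all three.

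**Main contributions.**

- **A lower bound for nonlinear encoders.** On suitable redundant spanning systems in high dimension, a stable encoder of any width cannot improve on the Chebyshev rate. This holds even if all its diagonal gains, or any $o(d^2)$ parameters, are optimized for the input.
- **A matching construction.** Fixed linear maps attain the bound within a factor $2/\rho$. The depth required for relative error $\varepsilon$ in this setting is therefore $\log_3(c^{-1}\ln(1/\varepsilon))+O(1)$.
- **Necessity of the hypotheses.** One layer is exact with $O(d^2)$ tuned parameters. Two fixed layers are exact if the stability constant may grow like $\sqrt d$.

## 2 Related Works

**Attention and normalization.** Diagonal approximations of the key Gram matrix appear in [2] and, more recently, in linear recurrences [12]. The best single diagonal scaling of a matrix is a classical subject [13]. Our gains vary from layer to layer and act inside a nonlinear network. Since one global average already gives universal approximation [8], a depth bound at arbitrary width needs some quantitative hypothesis.

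**Transformers as linear solvers.** Attention can run Newton-type iterations for least squares in depth logarithmic in the condition number [5, 14]. The closest lower bound is that of Gatmiry et al. [6], who show that logarithmic depth is necessary for stacks of linear attention layers with fixed weights. Our upper bound uses the same familiar tripling of the degree. The new content is the lower bound with pointwise nonlinearities and input-dependent parameters.

**Depth lower bounds.** Ye et al. [17] obtain a reach of $3^L$ for graph connectivity in a simplified Transformer with nonnegative weights. Known bounds that allow general feed-forward maps restrict the width, and concern one layer [7], rest on a conjecture [11], or use a causal mask [3]. We restrict norms instead of width.

**Hard instances.** Hiding a banded matrix by a rotation goes back to Nemirovsky [9]; see [16] for random rotations. The link between Chebyshev approximation and the decay of banded inverses is in [4]. We borrow both ideas. The arguments of [9, 16] count oracle calls, however, and one attention layer already reads the whole matrix.

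## 3 Projection problems related to PDEs

Let $\Omega=[0,1]$, with grid points $x_i=i/n$. The columns of $\mathbf y\in\mathbb R^{n\times w}$ are functions on the grid, with inner product $\langle u,v\rangle=u^\top v/n$. Write
$$\mathbf y^*=\mathbf y^\top/n,\qquad \|\mathbf y\|^2=\operatorname{tr}(\mathbf y^*\mathbf y),\qquad \|\mathbf y\|_{\rm op}^2=\lambda_{\max}(\mathbf y^*\mathbf y).$$

An *input of rank $r$* is a triple $\mathbf y=(Q,K,V)$ of $n\times d$ matrices with $\|V\|_{\rm op}\le1$, whose trial space $\mathbb Q_h=\operatorname{range}Q$ and test space $\mathbb K_h=\operatorname{range}K$ both have dimension $r\le d$. The projection $\Pi v\in\mathbb Q_h$ is defined by $K^*(v-\Pi v)=0$. With $+$ denoting the pseudoinverse, the target is
$$\Pi V=Q(K^*Q)^+K^*V.\tag{1}$$
For $0<c<1$ we consider two classes of inputs, each containing all lengths $n$ and all ranks $r$.

- **(G) Galerkin.** $K=Q$, and the nonzero eigenvalues of $Q^*Q$ lie in $[c^2,1]$.
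- **(PG) Petrov–Galerkin.** $Q^*Q$ and $K^*K$ are orthogonal projectors, and every $q\in\mathbb Q_h$ satisfies the inf-sup condition $\max_{0\ne v\in\mathbb K_h}\langle v,q\rangle/\|v\|\ge c\|q\|$.

In (G), $\Pi v$ is the best approximation that is represented in [2, Theorem 4.3]. In (PG), it solves the min–max problem of [2, Theorem 4.4]. Throughout,
$$\rho=\frac{1-c}{1+c},\qquad \ell=\frac{3^L-1}{2},\qquad k=\begin{cases}\ell&\text{for (G)},\\ \lfloor \ell/2\rfloor&\text{for (PG)}.\end{cases}$$

## 4 Attention-based projection

### 4.1 Encoders with tuned parameters

Let $\Theta$ be the closed unit ball of any norm $|\cdot|_\Theta$ on $\mathbb R^p$. A *pointwise map* replaces the row $y_i$ by $\varphi(x_i,y_i;\theta)$, where $\theta\in\Theta$ and $\varphi$ is continuous in $x$. Starting from $\mathbf y^0=\mathbf y$, an encoder computes
$$Q^l=\varphi_l^Q(\mathbf y^l),\quad K^l=\varphi_l^K(\mathbf y^l),\quad V^l=\varphi_l^V(\mathbf y^l),\qquad
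\mathbf y^{l+1}=\varphi_l\big(\mathbf y^l,\;Q^l\operatorname{blk}((K^l)^*V^l)\big).\tag{2}$$
Its output is $g_\theta(\mathbf y)=\mathbf y^L\in\mathbb R^{n\times d}$. Here $\operatorname{blk}$ keeps the diagonal blocks given by a partition of the channels into heads. The widths and partitions are arbitrary, and the same maps are used for every $n$.

**Assumption 4.1 (stability).** An encoder is *$B$-regular* if all its pointwise maps satisfy, in Euclidean norms,
$$|\varphi(x,0;\theta)|\le B,\qquad |\varphi(x,y;\theta)-\varphi(x,y';\theta')|\le B|y-y'|+B(1+|y|)\,|\theta-\theta'|_\Theta .$$
Its run on $(\mathbf y,\theta)$ is *$B$-stable* if every $Q^l,K^l,V^l$ has operator norm at most $B$.

By associativity, (2) contains both the Fourier-type and the Galerkin-type layers of [2]. Regularity holds for the following components, with a constant independent of the width:

- ReLU or SiLU networks of bounded depth, with bounded spectral norms and bounded bias vectors;
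- concatenation of the coordinate $x$;
- layer normalization with a regularized denominator, bounded gains and a bounded bias vector.

The gains may be included in $\theta$, using the maximum norm. Stability of a run corresponds to a bound on the norm-equivalence constants $c_Q,c_V$ in [2, Appendix D].

### 4.2 The optimal error at depth $L$

**Theorem 4.2 (lower bound).** For every $c\in(0,1)$, $L\ge1$ and $B\ge1$ there is $\delta>0$ with the following property. Suppose that
$$\delta^{-1}\le r\le\delta d,\qquad p\le\delta rd.$$
Then, for either class and every $B$-regular encoder of depth $L$ with $p$ tuned parameters, there is an input $\mathbf y$ of rank $r$ in the class such that
$$\|g_\theta(\mathbf y)-\Pi V\|\ge\rho^{k+1}\|\Pi V\|>0$$
for **every** $\theta\in\Theta$ whose run on $\mathbf y$ is $B$-stable.

**Theorem 4.3 (upper bound).** For either class and every $d$, there is an encoder of depth $L$ and width $O(3^Ld)$, with linear pointwise maps and $p=0$, such that
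$$\|g(\mathbf y)-\Pi V\|\le2\rho^k\|\Pi V\|$$
on all inputs of the class. It is $B$-regular and these runs are $B$-stable, with $B$ depending only on $c$ and $L$.

The proofs are in Appendices C and B, respectively.

Call a depth *sufficient for $\varepsilon$* if there are a constant $B$ and, for each $d$, a $B$-regular encoder of that depth with $p=o(d^2)$, such that every input in the class has a $B$-stable run with error at most $\varepsilon\|\Pi V\|$.

**Corollary 4.4 (optimal depth).** Let $c,\varepsilon\in(0,1/2]$. For either class, the least sufficient depth $L_*$ satisfies
$$-1\le L_*-\log_3\big(c^{-1}\ln(1/\varepsilon)\big)\le3 .$$

*Proof.* Put $s=c^{-1}\ln(1/\varepsilon)>1$, and note that $e^{-3c}\le\rho\le e^{-2c}$. At a sufficient depth, Theorem 4.2 with $r=\lfloor\delta d\rfloor$ and $d$ large gives $\rho^{k+1}\le\varepsilon$. Hence $3^L\ge k+1\ge s/3$. Conversely, $L=\lceil\log_3(8s)\rceil$ gives $k\ge3^L/4-1\ge s$, so $2\rho^k\le2\varepsilon^2\le\varepsilon$. ∎

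**Proposition 4.5 (both hypotheses are needed).** For either class, $\Pi V$ is computed exactly, by $B$-stable runs of a $B$-regular encoder, in each of the following cases:

1. $L=1$, $B=1/c$ and $p=2rd$, on inputs of rank $r$;
2. $L=2$, $B=4c^{-4}\sqrt d$ and $p=0$, on all inputs.

**Interpretation of the bounds.** Part 1 is the mechanism of [2], and Theorem 4.2 shows that its count of $rd$ input-dependent numbers has the optimal order in the stated range of ranks. An encoder of width $O(d)$ has only $O(Ld)$ diagonal gains. A large constant rank therefore already defeats every rule for choosing them that keeps the run stable. When $3^Lc$ is small, the lower bound is close to $1$, the error of returning zero. This is not caused by a small target: on the hard inputs, $\|\Pi V\|$ and $\|\mathbf y\|$ are comparable up to a factor depending only on $c$.

**Why the nonlinearities do not help.** The hard input is a chain of functions, each written into the channels along its own random direction. Centered Lipschitz functions of independent random directions are almost orthogonal. Two positions can therefore exchange information only if they already depend on a common direction, and each layer at most triples the range of dependence. The remaining route is a global average, which stability makes too weak to matter.

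## 5 Examples

Both hard inputs are built on the cycle $\mathbb Z_N$, where $N=2r$, from three pattern matrices $A_Q,A_K,A_V$ with $N$ rows. Let $U_Q,U_K,U_V$ have $d$ columns and orthonormal rows, and let $N$ divide $n$. The input is
$$y_i=\sqrt N\times\big(\text{row } i \bmod N\text{ of }(A_QU_Q,\;A_KU_K,\;A_VU_V)\big).\tag{3}$$
This periodic extension is an isometry from $\mathbb R^N$. Thus $\Pi V$ is the extension of $TU_V$, where
$$T=A_Q(A_K^\top A_Q)^{-1}A_K^\top A_V,\qquad \|\Pi V\|=\|T\|_F .$$

We place rows and columns on a cycle of *sites* $\mathbb Z_{\mu N}$. Row $t$ sits at site $\mu t$, and each column sits within distance $1$ of all rows where it is nonzero. The columns of $T$ inherit the sites of those of $A_V$. Let $T_{\rm far}$ keep the entries of $T$ whose row and column are more than $3^L=2\ell+1$ sites apart.

We compute $T$ on the infinite chain. Its entries on the cycle are the periodizations of these exponentially decaying entries, so the normalized sums below converge as $r\to\infty$.

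### 5.1 Example 1: a reaction–diffusion chain

Take $\mu=1$, $\alpha=\frac12\sqrt{1-c^2}$, $A_K=A_Q$ and $U_K=U_Q$. The $j$-th columns of $A_Q$ and $A_V$ both sit at site $2j$, and are
$$q_j=c\,e_{2j}+\alpha(e_{2j-1}-e_{2j+1})\qquad\text{and}\qquad e_{2j}.$$
The Gram matrix $A_Q^\top A_Q$ has the stencil $(-\alpha^2,\;c^2+2\alpha^2,\;-\alpha^2)$. Its spectrum lies in $[c^2,1]$, so (3) belongs to (G).

This stencil maps the sequence $(\rho^{|j|})_j$ to $c$ times the unit vector at $0$. Since $A_Q^\top A_V=cI$, column $m$ of $T$ is $\sum_j\rho^{|j-m|}q_j$. Using $\alpha^2(1-\rho)^2=c^2\rho$, its entries at distance $i$ from site $2m$ have modulus $c\rho^{i/2}$. Therefore
$$\frac{\|T\|_F^2}{r}\to c,\qquad \frac{\|T_{\rm far}\|_F^2}{\|T\|_F^2}\to\frac{2\rho^{2\ell+2}}{1+\rho}=(1+c)\rho^{2\ell+2}.$$

### 5.2 Example 2: staggered trial and test functions

Take $\mu=2$, $a=\sqrt{(1+c)/2}$ and $b=\sqrt{(1-c)/2}$. The patterns are as follows.

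- Column $j$ of $A_Q$ is $ae_{2j}+be_{2j+1}$, at site $4j+1$.
- Column $j$ of $A_K$ is $ae_{2j}-be_{2j-1}$, at site $4j-1$.
- $A_V=I$, with column $t$ at site $2t$.

Both $A_Q$ and $A_K$ have orthonormal columns, and $A_K^\top A_Q$ is $a^2I$ minus $b^2$ times a cyclic shift. Its singular values are at least $a^2-b^2=c$, so (3) belongs to (PG).

The trial and test conditions for $z=Tf$ read
$$z_{2j+1}=\sqrt\rho\,z_{2j},\qquad z_{2j}=f_{2j}-\sqrt\rho\,f_{2j-1}+\rho z_{2j-2}.$$
Hence $|T_{t,t-i}|=\rho^{i/2}$ for $i\ge1$, and also for $i=0$ when $t$ is even. All other entries vanish. Therefore
$$\frac{\|T\|_F^2}{r}\to\frac1c,\qquad\frac{\|T_{\rm far}\|_F^2}{\|T\|_F^2}\to(1+c)\rho^{\ell+1}.$$

In both examples the patterns have spectral norm at most $1$, and $T$ has spectral norm at most $1/c$. The limiting ratio is at least $(1+c)\rho^{2k+2}$. So there are $c_0>0$ and $r_0$, depending only on $c$ and $L$, such that
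$$\|T_{\rm far}\|_F\ge\rho^{k+1}\|T\|_F+c_0\sqrt N\qquad\text{for } r\ge r_0.\tag{4}$$

## 6 Conclusion

For stable softmax-free encoders in high dimension, the worst-case accuracy of a projection is governed by depth. Width, pointwise nonlinearities and $o(d^2)$ tuned parameters together improve on the Chebyshev bound by at most a factor $2/\rho$.

The result has four limitations.

1. The constant $\delta$ is very small, so the bound is asymptotic and does not apply at the sizes used in the experiments of [2].
2. The hard spanning systems are redundant and oscillate on the scale of the grid. The lower bound restricted to $r=d$ remains open.
3. Stability excludes a component of norm comparable to $\sqrt d$ that is shared by all positions, as uncentered ReLU features can produce.
4. Softmax, convolutional and spectral layers are not covered.

## 7 Broader Impact

This work is theoretical. It suggests that a learner which needs accurate projections onto ill-conditioned, input-dependent spaces should use more layers or an explicit linear solve, rather than a more elaborate diagonal normalization.

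---

# Appendices

## A Table of notations

| Notation | Meaning |
|---|---|
| $n,\ d,\ r$ | sequence length, number of trial functions, dimension of their span |
| $L,\ B,\ p$ | depth, stability constant, number of tuned parameters |
| $N=2r,\ t$ | period of the hard input, and a residue modulo $N$ |
| $\tilde g_\theta,\ \Delta_\theta$ | output and defect of the clipped encoder |
| $\bar Y,\ Y^\circ$ | mean $\mathbb EY$ and fluctuation $Y-\mathbb EY$ of a random field |
| $\eta$ | $\sqrt{N/d}+1/\sqrt N$ |
| $C,\ C_1$ | constants depending only on $c,L,B$; $C$ may change between occurrences |

## B Network structures

In these constructions, queries and keys are padded with zeros to the size of their head.

**Proof of Theorem 4.3.** Let $P_1=QQ^*$ and $P_2=KK^*$, which are symmetric contractions. A *word* is an alternating product of $P_1$ and $P_2$, possibly empty. Put $\ell_l=(3^l-1)/2$. We arrange that the state after $l$ layers consists of the blocks $W\mathbf y$ for all $3^l$ words $W$ of length at most $\ell_l$. This holds for $l=0$.

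A nonempty word of length at most $\ell_{l+1}=3\ell_l+1$ factors as $W_1P_iW_2W_3$, with each $W_j$ of length at most $\ell_l$. For $i=1$,
$$W_1P_1W_2W_3\,\mathbf y=(W_1Q)\,(W_2^\top Q)^*\,(W_3\mathbf y),$$
and for $i=2$ the same holds with $K$ in place of $Q$. All three factors are in the current state, so one head computes this block. Every block has operator norm at most $\sqrt3$, and there are at most $3^L$ heads per layer.

Let $S=P_1$ for (G) and $S=P_1P_2$ for (PG). In both cases $S\Pi=S$, and the restriction of $S$ to $\mathbb Q_h$ is self-adjoint with spectrum in $[c^2,1]$. With $\mathsf T_k$ the Chebyshev polynomial, the polynomial
$$R_k(\lambda)=\mathsf T_k\Big(\frac{1+c^2-2\lambda}{1-c^2}\Big)\Big/\mathsf T_k\Big(\frac{1+c^2}{1-c^2}\Big)$$
satisfies $R_k(0)=1$ and $|R_k|\le2/(\rho^k+\rho^{-k})\le2\rho^k$ on $[c^2,1]$ (see [10]).

The powers $S,\dots,S^k$ are words of length at most $\ell$. The last pointwise map can therefore output
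$$(I-R_k(S))V=\Pi V-R_k(S)\Pi V ,$$
which gives the error bound. All Lipschitz constants and operator norms are bounded in terms of $c$ and $L$. ∎

**Proof of Proposition 4.5.** In both classes, $(K^*Q)^+$ has rank $r$ and spectral norm at most $c^{-2}$.

*Part 1.* Write $(K^*Q)^+=c^{-2}M_1M_2^\top$ with contractions $M_1,M_2\in\mathbb R^{d\times r}$. Let $\theta=(M_1,M_2)$, normed by the larger spectral norm. One head with query $QM_1/c$, key $KM_2/c$ and value $V$ returns (1).

*Part 2.* The first layer has $d$ heads. Head $j$ has the constant query $1$, column $j$ of $K$ as key, and value $(Q,V)$. Every position thus receives $M=K^*Q$ and $F=K^*V$.

Wedin's bound [15] states that, for matrices of any ranks,
$$\|M^+-M'^+\|_F\le3\max(\|M^+\|_2,\|M'^+\|_2)^2\,\|M-M'\|_F.$$
Hence $(M,F)\mapsto M^+F$ is $4c^{-4}$-Lipschitz on the set $\{\|M^+\|_2\le c^{-2},\ \|F\|_2\le1\}$, which contains the origin. By Kirszbraun's theorem it extends to all pairs with the same constant. The first pointwise map applies this extension and also retains $Q$.

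In the second layer, head $j$ has column $j$ of $Q$ as query, the constant key $1$, and row $j$ of $M^+F$ as value. The sum of the heads is (1). Copying or summing $d$ blocks costs a factor $\sqrt d$, and $\|M^+F\|_F\le c^{-2}\sqrt d$. So $B=4c^{-4}\sqrt d$ suffices. ∎

## C Proof of the lower bound

Section C.1 replaces the encoder by one that is Lipschitz on all inputs. Section C.2 introduces a random input and a notion of locality. Section C.3 proves Theorem 4.2, using the lemmas collected in Section C.4. We assume throughout that $N\le d$ and that $r$ is large in terms of $c$ and $L$. Both hold once $\delta$ is small.

### C.1 Background: clipping and the continuum limit

Define
$$\operatorname{clip}Z=Z\,\chi(Z^*Z),\qquad\chi(\lambda)=\min(1,B\lambda^{-1/2}),\quad\chi(0)=1.$$
This lowers every singular value exceeding $B$ to $B$. The *clipped encoder* applies it to $Q^l,K^l,V^l$ before each attention product. Let $\tilde g_\theta(\mathbf y)$ be its output, and let the *defect* $\Delta_\theta(\mathbf y)$ be the sum of the $3L$ distances $\|Z-\operatorname{clip}Z\|$ along its run. If the original run is $B$-stable, then
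$$\tilde g_\theta(\mathbf y)=g_\theta(\mathbf y),\qquad\Delta_\theta(\mathbf y)=0.\tag{5}$$

The clipped encoder also acts on functions on $\Omega\times\mathbb Z_N$, with the uniform probability measure replacing the grid average. The pointwise maps see $x$ but not $t$. By Lemma C.3, this is the limit as $n\to\infty$ for periodic inputs.

We write a function on $\Omega\times\mathbb Z_N$ as $\sqrt N\,Y_t(x)$ and call $Y$ a *field*. It is an operator from $\mathbb R^w$ to $L^2(\Omega)^N$, with
$$Y^*Y'=\sum_tY_t^*Y_t',\qquad Y_t^*Y_t'=\int_\Omega Y_t(x)^\top Y'_t(x)\,dx,\qquad \|Y\|^2=\sum_t\int_\Omega|Y_t(x)|^2dx .$$
In this scaling, norms and attention keep their form. A pointwise map becomes $N^{-1/2}\varphi(x,\sqrt N\,\cdot\,;\theta)$, which is still $B$-Lipschitz and bounded by $B$ at zero.

### C.2 Random inputs and local fields

Give each site $s$ two vectors $\xi_{s,1},\xi_{s,2}\in\mathbb R^d$, called *labels*, and write $\xi_s$ for the pair. The labels are independent copies of $\zeta/\max(1,|\zeta|)$, where $\zeta\sim\mathcal N(0,I/d)$. They are centered, lie in the unit ball, and have second moment at least $1-\sqrt{2/d}$.

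The truncation is $1$-Lipschitz. So the Gaussian Poincaré and concentration inequalities [1, Theorems 3.20 and 5.6] give, for every real $\Lambda$-Lipschitz function $h$ of all the labels,
$$\operatorname{Var}h\le\Lambda^2/d,\qquad\mathbb P(|h-\mathbb Eh|\ge u)\le2e^{-du^2/(2\Lambda^2)}.\tag{6}$$

Assign to each column of $A_Q$ and $A_K$ the first label of its site, and to each column of $A_V$ the second. Let $\Xi_Q,\Xi_K,\Xi_V$ have these labels as rows. The random input is the $x$-independent field
$$X=(A_Q\Xi_Q,\;A_K\Xi_K,\;A_V\Xi_V).$$

For $R\le3^L$, call a random field *$R$-local* if
$$Y_t(x)=\psi_{t\bmod2}\big(x;\ \xi_{\mu t-R},\dots,\xi_{\mu t+R}\big),$$
where $\psi_0,\psi_1$ are measurable, are $C$-Lipschitz in the labels for every $x$, and satisfy $\|\psi_i(\cdot\,;0)\|_{L^2(\Omega)}\le C$. The constant will be enlarged only $O(L)$ times.

We use four immediate facts.

- $X$ is $1$-local.
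- Pointwise maps and concatenation preserve locality.
- A local field is a $C$-Lipschitz function of the labels in the norm $\|\cdot\|$, since each site lies in at most $2R+1$ windows.
- Write $t\sim t'$ if the sites $\mu t$ and $\mu t'$ are at most $2R$ apart. If $t\not\sim t'$, the rows of $R$-local fields at $t$ and at $t'$ are independent.

### C.3 Proof of Theorem 4.2

**Proposition C.1 (range of dependence).** For each fixed $\theta$ there is a $3^L$-local field $Y$ with
$$\mathbb E\|\tilde g_\theta(X)-Y\|\le C_1\big(\eta\sqrt N+\mathbb E\Delta_\theta(X)\big).$$

*Proof.* Put $e=\eta\sqrt N+\mathbb E\Delta_\theta(X)\ge1$. We show by induction that the state after $l$ layers is within expected distance $Ce$ of an $R$-local field $Y$, where $R=3^l$. For $l=0$, take $Y=X$.

Let $\tilde Q$ be the clipped query of the next layer. The local field $F=\varphi_l^Q(Y)$ satisfies $\mathbb E\|\tilde Q-F\|\le Ce$, by the induction hypothesis and the definition of the defect. Correct its mean by setting
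$$\hat Q=F-\mathbb EF+\mathbb E\tilde Q .$$

The law of $X$ is invariant under $t\mapsto t+2$, and the clipped encoder commutes with permutations of $\mathbb Z_N$. Hence $\mathbb E\tilde Q_t$ depends only on the parity of $t$. Lemma C.2 gives $\|\mathbb E\tilde Q\|\le C\sqrt N$, so each $\mathbb E\tilde Q_t$ has norm at most $C$ in $L^2(\Omega)$. Thus $\hat Q$ is $R$-local. By convexity, its mean has operator norm at most $B$.

We have $\mathbb E\|\tilde Q-\hat Q\|\le2\,\mathbb E\|\tilde Q-F\|\le Ce$. This distance is a $C$-Lipschitz function of the labels by Lemma C.2, so (6) gives $\mathbb E\|\tilde Q-\hat Q\|^2\le Ce^2$.

Define $\hat K$ and $\hat V$ in the same way. By (9) below, the attention products of $(\tilde Q,\tilde K,\tilde V)$ and of $(\hat Q,\hat K,\hat V)$ differ in norm by at most
$$B^2\|\tilde Q-\hat Q\|+B\|\hat Q\|_{\rm op}\|\tilde K-\hat K\|+\|\hat Q\|_{\rm op}\|\hat K\|_{\rm op}\|\tilde V-\hat V\| .$$
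By Hölder's inequality and Lemma C.4, this has expectation at most $Ce$. By Lemma C.5, the second attention product is within expected distance $C\eta\sqrt N$ of a $3R$-local field $Z$. The field $\varphi_l(Y,Z)$ completes the induction. ∎

*Proof of Theorem 4.2.* Use Example 1 for (G) and Example 2 for (PG).

**Step 1: a fixed parameter.** Set
$$J_\theta=\|\tilde g_\theta(X)-T\Xi_V\|+C_1\Delta_\theta(X).$$
With $Y$ from Proposition C.1,
$$\mathbb EJ_\theta\ge\mathbb E\|Y-T\Xi_V\|-C_1\eta\sqrt N .$$
Condition on the labels within distance $3^L$ of the site $\mu t$. This fixes $Y_t$, while the other labels remain independent and centered. Summing the conditional variances over $t$ gives
$$\mathbb E\|Y-T\Xi_V\|^2\ge\big(1-\sqrt{2/d}\big)\|T_{\rm far}\|_F^2 .$$
The variance of $\|Y-T\Xi_V\|$ is at most $C/d$ by (6), and $\|T_{\rm far}\|_F\le C\sqrt N$. Hence
$$\mathbb EJ_\theta\ge\|T_{\rm far}\|_F-C\eta\sqrt N.\tag{7}$$

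**Step 2: a net of parameters.** For $\gamma\in(0,1)$, choose a $\gamma$-net $\Theta_0\subset\Theta$ with at most $(3/\gamma)^p$ points. By Lemma C.2, each $J_\theta$ is $C$-Lipschitz in the labels. By (6), the probability that $J_\theta<\mathbb EJ_\theta-\gamma\sqrt N$ for some $\theta\in\Theta_0$ is at most
$$2(3/\gamma)^p\exp(-\gamma^2Nd/C).$$
Since $p\le\delta rd$ and $r\ge1/\delta$, this is less than $1/2$ when $\delta$ is small in terms of $\gamma,c,L,B$.

**Step 3: an admissible input.** Each $\Xi\in\{\Xi_Q,\Xi_K,\Xi_V\}$ has at most $N\le d$ rows. Replacing its singular values by $1$ gives a matrix $U$ with orthonormal rows. In Example 1 we take $U_K=U_Q$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
$$\mathbb E\|\Xi-U\|_F^2\le\mathbb E\|\Xi\Xi^\top-I\|_F^2\le N(N+1)/d .$$
The last bound is the Gaussian value for $N$ rows, and truncation does not increase the modulus of any entry of $\Xi\Xi^\top-I$.

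By Markov's inequality, the three squared distances sum to at most $12N^2/d$ with probability at least $1/2$. Fix labels for which this holds and the bad event of Step 2 does not occur. Let $\mathbf y$ be the input (3) built from $U_Q,U_K,U_V$. It belongs to the class and has rank $r$. By Lemma C.2, replacing each $\Xi$ by its $U$ changes $J_\theta$ by at most $CN/\sqrt d\le C\eta\sqrt N$.

**Step 4: return to the grid.** The net is finite. So (7), Steps 2 and 3, and Lemma C.3 show that for every large multiple $n$ of $N$ and every $\theta\in\Theta_0$,
$$\|\tilde g_\theta(\mathbf y)-\Pi V\|+C_1\Delta_\theta(\mathbf y)\ge\|T_{\rm far}\|_F-C(\eta+\gamma)\sqrt N.\tag{8}$$
Since $\|\mathbf y\|\le C\sqrt N$, Lemma C.2 extends (8) to every $\theta\in\Theta$, with a larger $C$ that does not depend on $\gamma$.

Choose $\gamma$ with $C\gamma\le c_0/2$. Then choose $\delta$ small enough for Step 2, for $r\ge r_0$, and for $C\eta\le c_0/2$. The last condition can be met because $\eta\le3\sqrt\delta$. By (4), the right side of (8) is at least $\rho^{k+1}\|T\|_F=\rho^{k+1}\|\Pi V\|$. For a $B$-stable run, (5) shows that the left side equals $\|g_\theta(\mathbf y)-\Pi V\|$. ∎

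### C.4 Auxiliary results

Let $D$ be a random diagonal matrix with one independent uniform sign per head. Then $\operatorname{blk}M=\mathbb E_D[DMD]$, so $\operatorname{blk}$ increases neither the Frobenius nor the spectral norm. Consequently
$$\|Q\operatorname{blk}(K^*V)\|\le\|Q\|\,\|K\|_{\rm op}\|V\|_{\rm op},\tag{9}$$
and the same bound holds with the roles of $Q,K,V$ permuted on the right.

**Lemma C.2.** On any grid, and on $\Omega\times\mathbb Z_N$, let $Z_\theta(\mathbf y)$ be a state, query, key or value of the clipped encoder, or its defect. Then
$$\|Z_\theta(\mathbf y)\|\le C(1+\|\mathbf y\|),\qquad\|Z_\theta(\mathbf y)-Z_{\theta'}(\mathbf y')\|\le C\|\mathbf y-\mathbf y'\|+C(1+\|\mathbf y\|)\,|\theta-\theta'|_\Theta .$$

*Proof.* Let $Z$ have singular triples $(\sigma_i,u_i,v_i)$, and let $\|W\|_{\rm op}\le B$. Then
$$\langle Z-\operatorname{clip}Z,\;W-\operatorname{clip}Z\rangle=\sum_{\sigma_i>B}(\sigma_i-B)\big(\langle u_i,Wv_i\rangle-B\big)\le0 .$$
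Thus clipping is the metric projection onto the convex set $\{\|W\|_{\rm op}\le B\}$. It is $1$-Lipschitz and fixes $0$. On this set, (9) shows that attention is $B^2$-Lipschitz in each argument. Both estimates now follow from Assumption 4.1 by induction over the layers. ∎

**Lemma C.3.** Fix $\theta$, and let the input $\mathbf y$ and a target $\mathbf z$ depend only on $i\bmod N$. As $n\to\infty$ through multiples of $N$, both $\Delta_\theta(\mathbf y)$ and $\|\tilde g_\theta(\mathbf y)-\mathbf z\|$ converge to their values on $\Omega\times\mathbb Z_N$.

*Proof.* We claim that the rows of each grid state have the form $f_n(x_i,i\bmod N)$, where the $f_n$ are continuous and converge uniformly to the corresponding continuum state. This holds for the input and is preserved by pointwise maps.

The points $x_i$ in each residue class are equispaced. So all Gram and cross-Gram matrices of such states are Riemann sums that converge to their continuum values. Clipping and attention multiply the rows by continuous functions of these matrices, and therefore preserve the claim. The norms in the statement converge for the same reason. ∎

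**Lemma C.4.** If $Y$ is $R$-local, then for all $t$, $x$ and deterministic vectors $v$,
$$|Y_t^\circ(x)|\le C,\qquad\mathbb E\,(Y^\circ_t(x)\cdot v)^2\le C|v|^2/d,\qquad\mathbb E\|Y^\circ\|_{\rm op}^4\le C .$$

*Proof.* The labels in one window range over a set of diameter at most $C$, which gives the first bound. The second is (6).

For the third, let $\sigma(x)$ be the spectral norm of the matrix with rows $Y_t^\circ(x)$. Then $\|Y^\circ\|_{\rm op}^2\le\int_\Omega\sigma(x)^2dx$, so it suffices to bound $\mathbb E\sigma(x)^4$ uniformly in $x$.

For a unit vector $a\in\mathbb R^N$, the function $h_a=|\sum_ta_tY_t^\circ(x)|$ is $C$-Lipschitz in the labels. Independence gives
$$\mathbb Eh_a^2\le C\sum_{t\sim t'}|a_ta_{t'}|\le C .$$
The unit sphere of $\mathbb R^N$ has a $\frac12$-net of size at most $5^N$, and $\sigma(x)$ is at most twice the maximum of $h_a$ over this net. By (6),
$$\mathbb P(\sigma(x)>C+u)\le2\cdot5^Ne^{-du^2/C}.$$
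Since $N\le d$, integrating this tail bounds the fourth moment. ∎

**Lemma C.5 (one layer triples the range).** Let $R\le3^{L-1}$, and let $Q,K,V$ be $R$-local fields whose means have operator norm at most $B$. Then
$$Z_t=\bar Q_t\operatorname{blk}(\bar K^*\bar V)+Q_t^\circ\operatorname{blk}\Big(\sum_{t'\sim t}(K^\circ_{t'})^*V_{t'}\Big)$$
is $3R$-local, and $\mathbb E\|Q\operatorname{blk}(K^*V)-Z\|\le C\eta\sqrt N$.

*Proof.* The first term of $Z_t$ is deterministic, depends only on the parity of $t$, and has norm at most $C$ in $L^2(\Omega)$. The second involves only sites within $2R+R$ of $\mu t$. By Lemma C.4 and the Cauchy–Schwarz inequality, its two factors are bounded and Lipschitz in the labels, uniformly in $x$. Hence $Z$ is $3R$-local.

Both $Z$ and the attention product are averages over $D$ of the single-head expressions for $(Q,KD,VD)$. These fields satisfy the same hypotheses, so it suffices to treat one head.

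The operator $QK^*$ on $L^2(\Omega)^N$ has kernel $Q_t(x)\cdot K_{t'}(x')$. Let $\mathcal R$ be the operator with kernel
$$Q_t^\circ(x)\cdot\bar K_{t'}(x')+\bar Q_t(x)\cdot K_{t'}^\circ(x')+\mathbf 1_{t\not\sim t'}\,Q_t^\circ(x)\cdot K^\circ_{t'}(x').$$
Expanding $Q$ and $K$ into means and fluctuations gives
$$QK^*V-Z=\mathcal RV+\bar Q\bar K^*V^\circ .$$

In each of the three products in the kernel, one factor is a fluctuation that is independent of the other factor. By Lemma C.4, the integral over $x,x'$ of its expected square is at most $C/d$. Summing over $t,t'$ bounds the Hilbert–Schmidt norm: $\mathbb E\|\mathcal R\|_{\rm HS}^2\le CN^2/d$. Lemma C.4 also gives $\mathbb E\|V\|_{\rm op}^2\le C$. Therefore
$$\mathbb E\|\mathcal RV\|\le CN/\sqrt d .$$

For the remaining term, periodicity gives $\bar K^*\bar K=\frac N2(\bar K_0^*\bar K_0+\bar K_1^*\bar K_1)$. Hence $\|\bar K_i\|_{\rm op}\le B\sqrt{2/N}$ for $i=0,1$. Put $W_i=\sum_{t\equiv i\ (\mathrm{mod}\ 2)}V_t^\circ$. By independence $\mathbb E\|W_i\|_{L^2(\Omega)}^2\le CN$, and
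$$\bar K^*V^\circ=\bar K_0^*W_0+\bar K_1^*W_1 .$$
It follows that $\mathbb E\|\bar Q\bar K^*V^\circ\|\le B\,\mathbb E\|\bar K^*V^\circ\|_F\le C$.

The two bounds add up to $C(N/\sqrt d+1)=C\eta\sqrt N$. ∎
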